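# Machine allocation and lead time tails in re-entrant manufacturing networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boxma, Rinnooy Kan and van Vliet used marginal analysis to allocate machines in an open network of exponential workstations, with a mean as the performance criterion. We determine how far their results extend to the tail of the lead time of one designated product. Service is first-come-first-served and routes may revisit workstations. Fix p, and take as the criterion the average of the longest fraction p of the lead times. Adding machines can increase this average, and the supremum of the possible factors is exactly 1 + ln(1/p). If machines are interchangeable only within given groups of workstations, marginal analysis comes within this factor of the optimum. Achieving any smaller constant factor is NP-hard, even with two groups. The same threshold applies to relaxing the target in the minimum cost problem. We also obtain sharp thresholds for moments, and thresholds for percentiles that are asymptotically sharp as p → 0. For a single group we prove that exact optimization is strongly NP-hard.

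**Keywords:** Manufacturing networks, marginal analysis, server allocation, lead time distribution, hardness of approximation

## 1. Introduction

A plant that promises delivery in four weeks needs more than an average lead time of four weeks. Its customers notice the late orders. It is therefore natural to ask whether methods that allocate machines on the basis of averages can be improved so as to control long lead times as well.

We study this question in the model of Boxma, Rinnooy Kan and van Vliet (1990), which has Poisson arrivals, deterministic routes and workstations with parallel exponential machines. They consider two problems:

(a) the *server allocation problem* (SA), which asks for the cheapest allocation that meets a target for the mean work-in-process (WIP);

(b) the *server reallocation problem* (SR), which asks for the distribution of a given stock of machines with the least mean WIP.

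Marginal analysis solves (SR) exactly, and solves (SA) to within the cost of one machine. By Little's law the same holds for mean lead times. For further research they propose the version in which machines can be moved only within groups of workstations.

We keep their model and replace the mean by a criterion $\Phi$ of the lead time distribution of one *key product*. Optimizing the mean then loses at most the factor $\bar\kappa$ in the table below. Our main result is that no polynomial algorithm achieves a constant factor below $\kappa$, unless P = NP. This holds for (SR) with two groups of workstations, and for the relaxation of the target in (SA).

| Criterion $\Phi$ | Lower bound $\kappa$ | Upper bound $\bar\kappa$ |
|---|---|---|
| Average of the longest fraction $p$ (tail mean) | $1+\ln(1/p)$ | $1+\ln(1/p)$ |
| $(ET^r)^{1/r}$, $r>1$ | $\Gamma(r+1)^{1/r}$ | $\Gamma(r+1)^{1/r}$ |
| $100(1-p)$th percentile, $p<1/e$ | $\ln(1/p)$ | $\ln(1/p)+1+o(1)$ as $p\to0$ |

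The lower bounds rest on an example with three workstations. In it, one extra machine changes an almost constant lead time into an almost exponential one with practically the same mean. The mean queue length rises nowhere, yet the 95th percentile of the lead time nearly triples. In larger networks of this kind, deciding where to withhold machines amounts to solving a set covering problem.

Section 2 reviews related work. Section 3 bounds the lead time distribution in an arbitrary network, and Section 4 constructs networks that approach both bounds. Sections 5 and 6 treat the two allocation problems, and Section 7 concludes.

## 2. Review of the literature

Boxma et al. (1990) combine the marginal analysis of Fox (1966) with the convexity theorem of Dyer and Proll (1977). Frenk et al. (1994) give algorithms for (SA) with worst-case cost ratios 2 and 3/2. These results concern means. Closest to our question is the work of Lin et al. (2005). They allocate capacity in Web systems under constraints on both the mean and the tail of the end-to-end delay, and treat the tail by approximations and bounds.

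Lead time distributions in product-form networks are known along overtake-free paths (Walrand and Varaiya, 1980; Schassberger and Daduna, 1987). Overtaking can make successive sojourn times dependent (Burke, 1969; Simon and Foley, 1979). For routes with repeated visits, even the variance is usually approximated (van der Mei et al., 2008). We know of no earlier approximation threshold for machine allocation under a tail criterion in these networks.

Extra capacity can be harmful when customers choose their own routes (Cohen and Kelly, 1990). In our example all routes are fixed, and the harm comes from the dependence between sojourn times.

Several ideas in the proofs are classical. Lemma 1 uses the crossing criterion of Karlin and Novikoff (1963) and a convex bound for dependent sums (cf. Meilijson and Nádas, 1979). Lemma 3 is a form of the snapshot principle (Reiman, 1982), which we derive from the near conservation of one product population. Lemma 4 uses the fact that a saturated exponential server acts as a Poisson source (cf. Gordon and Newell, 1967). The contribution is a network in which the allocation decides which of the last two effects occurs, together with the resulting lower bounds.

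## 3. Analysis of the network

There are $J$ workstations. Workstation $j$ has $m_j$ exponential machines of rate $\mu_j$ and serves jobs in order of arrival. The product types arrive in independent Poisson streams. Each has a fixed route, given as an explicit list, in which no two successive stages are equal. Let $\lambda_j$ be the total flow through $j$. Only allocations $m$ with $m_j\mu_j>\lambda_j$ for all $j$ are admitted.

We use the product-form theorem and the arrival theorem (Kelly, 1979, Chapter 3; Sevcik and Mitrani, 1981) in the following form.

**(P)** *In equilibrium the contents of the workstations are independent, and the number of jobs at $j$ is distributed as in an M/M/$m_j$ queue. Given this number, the types of the jobs in successive positions are independent, with probabilities proportional to their flows through $j$. When a tagged job enters the network, or completes any specified stage, the other jobs have this equilibrium distribution.*

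Let $T=T(m)$ be the lead time of a tagged job of the key product. By (P), each of its sojourn times is distributed as in the corresponding M/M/$m_j$ queue. If it visits $j$ exactly $n_j$ times, and $L_j(m_j)$ is the mean number of jobs at $j$, then

$$ET(m)=\sum_j v_jL_j(m_j),\qquad v_j=n_j/\lambda_j. \tag{3.1}$$

This is the WIP function of Boxma et al. with particular weights. Each $L_j$ is decreasing and convex.

Throughout, $Z$ denotes an exponential variable with mean 1. We write $X\preceq Y$ if $E\phi(X)\le E\phi(Y)$ for all increasing convex $\phi$.

**Lemma 1.** *For every network and allocation, $ET\preceq T\preceq (ET)Z$.*

**Proof.** The first relation is Jensen's inequality. For the second, start with one M/M/$m$ queue with service rate 1. Let $d$ be its delay probability and $\theta=m-\lambda$ its mean number of idle machines, so that $\theta\ge1-d$. The sojourn time has survival function $e^{-t}u(t)$, where

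$$u(t)=1+d\int_0^t e^{(1-\theta)y}\,dy .$$

Since $u'=d+(1-\theta)(u-1)$ and $u''=(1-\theta)u'$, we have

$$uu''-(u')^2=u'(1-\theta-d)\le0 .$$

The survival function is thus log-concave. It therefore lies first above and then below the exponential survival function with the same mean. Integrating from $t$ to infinity shows that the sojourn time is $\preceq$ this exponential.

Now write $T=\sum_l T_l$ as a sum of sojourn times, and put $a_l=ET_l/ET$. For increasing convex $\phi$,

$$E\phi(T)\le\sum_l a_lE\phi(T_l/a_l)\le E\phi\big((ET)Z\big).\qquad\square$$

A *convex criterion* is a real functional $\Phi$ of the distribution of a nonnegative variable with finite moments, such that:

1. $\Phi(1)=1$, and $\Phi(aX)=a\Phi(X)$ for $a>0$.
2. $X\preceq Y$ implies $\Phi(X)\le\Phi(Y)$.
3. If $X_i\to X$ in distribution and all $X_i\preceq2Z$, then $\Phi(X_i)\to\Phi(X)$.

One example is $(EX^r)^{1/r}$ with $r\ge1$. For another, let $Q_p(X)=\min\{t:P(X>t)\le p\}$, where $0<p<1$. The *tail mean*, or conditional value-at-risk, is

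$$\Phi_p(X)=\frac1p\int_0^pQ_u(X)\,du=\min_t\Big\{t+\frac1pE(X-t)^+\Big\}. \tag{3.2}$$

The minimum is attained at $t=Q_p(X)$ (Rockafellar and Uryasev, 2002). In both examples, property 3 follows from uniform integrability.

By a *criterion* we mean a convex criterion or a percentile $Q_p$ with $p<1/e$. The criterion is fixed and is not part of the input. Put $\kappa=\Phi(Z)$. For a convex criterion put $c=1$ and $\bar\kappa=\kappa$. For $Q_p$ put

$$c=1-\frac{p\ln(1/p)}{1-p}>0,\qquad \bar\kappa=\frac{1+\ln(1/p)}{c}.$$

**Corollary 1.** *For every criterion, $c\,ET\le\Phi(T)\le\bar\kappa\,c\,ET$.*

**Proof.** For convex criteria, apply Lemma 1. For percentiles, combine the bound for $\Phi_p$ with $Q_p(T)\le\Phi_p(T)$ and $ET\le p\Phi_p(T)+(1-p)Q_p(T)$. □

**Lemma 2.** *For every criterion and every $\eta>0$ there is an $\varepsilon>0$ such that the following holds for all nonnegative $X$ with $X\preceq(EX)Z$.*

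(i) *If $E|X-1|\le\varepsilon$, then $\Phi(X)\le1+\eta$.*

(ii) *If $E(Z-X)^+\le\varepsilon$ for some joint distribution of $X$ and $Z$, then $\Phi(X)\ge\kappa-\eta$.*

**Proof.** Take any sequence of such variables with $\varepsilon\to0$. In (i), $X$ tends to 1 in distribution. In (ii), $\min(X,Z)$ tends to $Z$ in distribution. The converging variables are eventually $\preceq2Z$, so properties 2 and 3 give the result. Percentiles are also monotone, and they converge because both limits have a unique $(1-p)$-quantile. □

## 4. The effect of extra machines

Let $S_1,\dots,S_s$ be sets with union $\{1,\dots,n\}$. Choose integers $g\ge1$ and $x\ge\max(2,n,s,g)$, and put

$$q=x^3,\qquad \delta=x^{12},\qquad K=gx^9,\qquad H=x^{16}.$$

Note that $Kq=g\delta$. All constants in the $O(\cdot)$ terms of this section are absolute.

The workstations are $A,B,C_1,\dots,C_s$. The product types are as follows, where an exponent denotes repetition.

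| Type | Route | Arrival rate |
|---|---|---|
| Key product | $(A,B)^K,C_1,\dots,C_s$ | $x^{-14}$ |
| Element $i$, $1\le i\le n$ | (all $C_j$ with $i\in S_j$ in increasing order of $j$, then $A$)$^H$ | $1/(nH)$ |
| Set $j$, $1\le j\le s$ | $(C_j,B)^H$ | $1/(nH)$ |

Each non-key type contributes a flow $1/n$ to every workstation on its route. Thus

$$\lambda_A=1+Kx^{-14},\qquad \lambda_B=\frac sn+Kx^{-14},\qquad \lambda_{C_j}=\frac{|S_j|+1}{n}+x^{-14}.$$

The service rates are

$$\mu_A=\lambda_A+1/q,\qquad \mu_B=\lambda_B+x,\qquad \mu_{C_j}=\lambda_{C_j}+1/\delta .$$

One machine per workstation suffices for stability.

Call $A$ or $C_j$ *congested* if it has exactly one machine. A sojourn time there is exponential, with mean $q$ or $\delta$ respectively. Workstation $B$ is never called congested, and its mean sojourn time is at most $1/x$.

Every uncongested workstation holds at most 2 jobs on average. For $B$ this follows from $\lambda_B/x\le2$. For the others it follows from the M/M/2 formula $4a/(4-a^2)$ with $a=\lambda/\mu<1$. Also, for every allocation,

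$$ET\le Kq+K/x+s\delta\le3x^{13}. \tag{4.1}$$

Let $I=I(m)=\{j:C_j\text{ is congested}\}$. We call $I$ a *cover* if $\bigcup_{j\in I}S_j=\{1,\dots,n\}$.

The idea of the construction is as follows. Suppose $A$ is congested. If element $i$ is uncovered, nearly all jobs of type $i$ are at $A$. Their number hardly changes, and they form a nearly fixed fraction of the queue. The tagged job therefore meets almost the same queue length $K$ times. If $I$ is a cover, the congested workstations $C_j$ feed $A$ with an almost Poisson stream, and the $K$ sojourn times average out. The next two lemmas make this precise.

**Lemma 3.** *Let $V$ be a congested workstation with mean sojourn time $\sigma$. Suppose that some non-key type visits $V$ and no other congested workstation. Let $N$ be the number of other jobs at $V$ when the tagged job enters the network, and let $T'$ be its sojourn time at any specified visit to $V$. Then*

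$$E|T'-N/\mu_V|=O(\sigma/x).$$

**Proof.** Let $N'$ be the number of jobs found at the specified visit. Let $X$ and $X'$ be the numbers of jobs of the given type in the whole network at entry and at that visit.

By (P), the number of these jobs at $V$ at entry is, given $N$, binomial with parameters $N$ and $\pi=1/(n\lambda_V)$. The rest are at uncongested workstations. Since $EN=\lambda_V\sigma$,

$$E|\pi N-X|\le\sqrt{\pi EN}+2(s+1)=\sqrt{\sigma/n}+2(s+1).$$

The same bound holds for $E|\pi N'-X'|$.

The difference $X'-X$ is at most the number of external arrivals of this type during the lead time $T$. Moreover, $T$ is a stopping time and $EX'=EX$ by (P). Hence

$$E|X'-X|=2E(X'-X)^+\le 2ET/(nH).$$

Using $1/(\pi\mu_V)\le n$, we obtain

$$E|N'-N|/\mu_V\le2\sqrt{n\sigma}+4n(s+1)+2ET/H. \tag{4.2}$$

Given $N'$, the time $T'$ is a sum of $N'+1$ independent exponentials of rate $\mu_V$. Since $E(N'+1)=\mu_V\sigma$ and $\mu_V\ge1/n$,

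$$E|T'-N'/\mu_V|\le 1/\mu_V+\sqrt{\sigma/\mu_V}\le n+\sqrt{n\sigma}. \tag{4.3}$$

Both (4.2) and (4.3) are $O(\sigma/x)$, by (4.1), $n,s\le x$ and $\sigma\ge x^3$. □

**Lemma 4.** *Suppose that $A$ is congested and $I$ is a cover. Let $\tau$ be the duration of any specified block of $b=x^6$ consecutive passes of the tagged job through $(A,B)$. Then*

$$E|\tau-bq|=O(bq/x).$$

**Proof.** Let the block start at time 0, and put $w=x^{10}$. By (P),

$$bq\le E\tau\le bq+b/x .$$

Generate the services at each congested workstation $V$ by an independent Poisson clock of rate $\mu_V$. A ring completes a service whenever $V$ is nonempty. Let $R(t)$ count the rings at $A$ in $(0,t]$.

*The flow towards $A$.* For each element $i$, let $\ell(i)$ be the largest $j\in I$ with $i\in S_j$. For $j\in I$, list the types of the $N_j$ jobs at $C_j$ at time 0, in queue order. By (P) we can extend this list to an infinite sequence of independent, identically distributed types. Use this sequence to mark the successive rings at $C_j$.

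Let $\Pi(t)$ count, over all elements $i$, the rings at $C_{\ell(i)}$ in $(0,t]$ with mark $i$. The marked clocks are independent, so $\Pi$ is a Poisson process. Its rate is

$$\nu=\frac1n\sum_{i=1}^n\frac{\mu_{C_{\ell(i)}}}{\lambda_{C_{\ell(i)}}}\in[1,\,1+n/\delta].$$

In particular,

$$q(\mu_A-\nu)=1+qKx^{-14}-q(\nu-1)=1+O(1/x). \tag{4.4}$$

*A likely event.* Let $G$ be the event that

- $\tau\le w$;
- no other key job is present at time 0 or arrives in $(0,w]$;
- for each $j\in I$, the clock at $C_j$ rings at most $N_j$ times in $(0,w]$.

The first condition fails with probability at most $E\tau/w\le2/x$. By Little's law, the second fails with probability at most $x^{-14}(ET+w)\le4/x$. The time of ring $N_j+1$ is exponential with mean $\delta$, so the third fails with probability at most $sw/\delta\le1/x$. Thus $P(G^c)\le7/x$.

*Counting services at $A$.* Let $Y(t)$ count the element jobs that, in their current pass, have left their workstation $C_{\ell(i)}$ but have not yet left $A$. They are at $A$ or at uncongested workstations. Property (P) applies at times 0 and $\tau$, so $EY(0)$ and $EY(\tau)$ are at most $\lambda_Aq+2s=O(x^3)$.

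Let $U$ count the rings at $A$ in $(0,\tau]$ at which $A$ is empty. These occur only while the tagged job is at $B$, so $EU\le\mu_Ab/x=O(x^5)$.

On $G$, every ring at a congested $C_j$ up to time $\tau$ releases a job from its initial queue. The upward jumps of $Y$ are then exactly the points of $\Pi$. Workstation $A$ serves the tagged job $b$ times and otherwise serves only element jobs. Hence, on $G$,

$$R(\tau)-U=b+Y(0)+\Pi(\tau)-Y(\tau).$$

It follows that $|(\mu_A-\nu)\tau-b|\le\Xi$ on $G$, where

$$\Xi=U+Y(0)+Y(\tau)+\sup_{t\le w}|R(t)-\mu_At|+\sup_{t\le w}|\Pi(t)-\nu t| .$$

By Doob's inequality each supremum has mean $O(\sqrt w)=O(x^5)$. Thus $E\Xi=O(b/x)$, and (4.4) gives

$$E\big[|\tau-bq|\,\mathbf 1_G\big]\le qE\Xi+O(E\tau/x)=O(bq/x).$$

Finally,

$$E|\tau-bq|=E(\tau-bq)+2E(bq-\tau)^+\le \frac bx+2E\big[|\tau-bq|\,\mathbf 1_G\big]+2bq\,P(G^c),$$

which is $O(bq/x)$. □

We can now describe the lead time under every allocation.

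**Proposition 1.** *For every allocation there are independent exponential variables $Z_0,\dots,Z_s$ of mean 1, defined jointly with $T$, such that*

$$E\Big|\frac T\delta-g\Theta-\sum_{j\in I}Z_j\Big|=O\Big(\frac{g+s}{x}\Big),$$

*where*

$$\Theta=\begin{cases}1&\text{if }m_A=1\text{ and }I\text{ is a cover},\\ Z_0&\text{if }m_A=1\text{ and }I\text{ is not a cover},\\ 0&\text{if }m_A\ge2.\end{cases}$$

**Proof.** For each congested $V$, take $N$ and $\sigma$ as in Lemma 3. Let $\sigma Z_V$ be a sum of $N+1$ new independent exponentials of rate $\mu_V$. By (P), the $Z_V$ are independent and exponential with mean 1. As in (4.3), $E|\sigma Z_V-N/\mu_V|=O(\sigma/x)$. Write $Z_0$ for $Z_A$ and $Z_j$ for $Z_{C_j}$, and use further independent exponentials for the uncongested workstations.

For $j\in I$, Lemma 3 applies to $C_j$ with set type $j$. The sojourn time there is therefore $\delta Z_j$, up to a mean absolute error $O(\delta/x)$. The mean total time at uncongested workstations is at most $K/x+2K+2ns=O(g\delta/x)$. This settles the case $m_A\ge2$.

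Let $m_A=1$. If element $i$ is uncovered, apply Lemma 3 with element type $i$ to each of the $K$ visits to $A$. Their total duration is $KqZ_0$, up to a mean absolute error $O(Kq/x)$. If $I$ is a cover, apply Lemma 4 to each of the $gx^3$ blocks. Their total duration is $Kq$, with an error of the same order. Since $Kq=g\delta$, the result follows. □

**Theorem 1.** *Let $\Phi$ be a criterion.*

(a) *In every network, $m'\ge m$ implies $\Phi(T(m'))\le\bar\kappa\,\Phi(T(m))$.*

(b) *For every $\beta<\kappa$ there is a network with three workstations in which adding one machine multiplies $\Phi(T)$ by more than $\beta$.*

**Proof.** Part (a) follows from (3.1) and Corollary 1.

For (b), take $n=s=1$ and $g=x$. List the workstations as $(A,B,C_1)$. Proposition 1 gives

$$E\big|x^{-13}T(1,1,1)-1\big|=O(1/x),\qquad E\big|x^{-13}T(1,1,2)-Z_0\big|=O(1/x).$$

Now apply Lemma 2 with $x$ large. □

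In this example the key product accounts for all but a fraction $O(x^{-2})$ of the arriving jobs. For percentiles, the conclusion therefore also holds for the lead time of an arbitrary job. Moreover, $C_1$ is where marginal analysis would put the machine to minimize the total number of jobs in the plant. It saves at least $2\delta-2$ jobs there, and at most $2q$ elsewhere.

## 5. The server allocation problem

Let $F(m)=\sum_jF_j(m_j)$ be the investment cost, with each $F_j$ nonnegative, convex and nondecreasing. For a target $D$ the problem is

$$(\mathrm{SA}_\Phi)\qquad\text{minimize }F(m)\quad\text{subject to }\Phi(T(m))\le D .$$

An algorithm has *guarantee* $(\alpha,\beta)$ if, on every feasible instance, it returns an allocation that costs at most $\alpha$ times the optimum and satisfies $\Phi(T)\le\beta D$.

**Algorithm 1**

1. Form the weights $v_j$ in (3.1). Give each workstation with $v_j=0$ its smallest stable number of machines.
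2. Apply an algorithm for (SA) to the remaining workstations, with WIP target $D/c$.

For percentiles, $c$ can be rounded down to a rational number at an arbitrarily small loss.

For the lower bounds we use the following theorem of Bellare et al. (1993).

**(C)** *For every constant $\gamma\ge1$ it is NP-hard, given a set system and an integer $k$, to distinguish systems that have a cover of at most $k$ sets from systems that have no cover of at most $\gamma k$ sets.*

Consequently, a polynomial procedure that finds a cover of at most $\gamma k$ sets whenever one of at most $k$ sets exists implies P = NP.

**Lemma 5.** *For every criterion and every $\eta>0$ there is an integer $h$ with the following property. Given a set system and $1\le k\le s$, form the network of Section 4 with $g=hk$ and $x=h(n+s)$. Then for every allocation with $m_A=1$:*

(i) *if $I$ is a cover of at most $k$ sets, then $\Phi(T)\le(1+\eta)g\delta$;*

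(ii) *if $I$ is not a cover, or if $|I|>h^2k$, then $\Phi(T)\ge(\kappa-\eta)g\delta$.*

**Proof.** Put $X=T/(g\delta)$. By Proposition 1,

$$E\Big|X-\Theta-\frac1g\sum_{j\in I}Z_j\Big|=O(1/h).$$

In case (i) this gives $E|X-1|\le k/g+O(1/h)=O(1/h)$. If $I$ is not a cover, it gives $E(Z_0-X)^+=O(1/h)$. If $|I|>h^2k$, independence yields

$$E\Big(Z_0-\frac1g\sum_{j\in I}Z_j\Big)^+=E\exp\Big(-\frac1g\sum_{j\in I}Z_j\Big)=\Big(1+\frac1g\Big)^{-|I|}\le\frac g{|I|}\le\frac1h,$$

so again $E(Z_0-X)^+=O(1/h)$. Choose $h$ large and apply Lemmas 1 and 2. □

For fixed $h$, all route lengths, numerators and denominators in this network are polynomially bounded in $n+s$. The hardness results below therefore hold even if all numbers are written in unary.

**Theorem 2.** *Let $\Phi$ be a criterion.*

(a) *If the algorithm in Step 2 has cost ratio $\alpha$, then Algorithm 1 has guarantee $(\alpha,\bar\kappa)$.*

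(b) *Let $\alpha\ge1$ and $1\le\beta<\kappa$ be constants. Unless P = NP, no polynomial algorithm has guarantee $(\alpha,\beta)$. For $\alpha<2$ this holds even if all costs have the form $F_j(m_j)=f_jm_j$.*

**Proof.** (a) By Corollary 1, every feasible allocation has $ET\le D/c$. Conversely, every allocation with $ET\le D/c$ has $\Phi(T)\le\bar\kappa D$.

(b) Choose a rational $\eta>0$ with $\beta(1+\eta)<\kappa-\eta$. Take the network of Lemma 5 and $D=(1+\eta)g\delta$. Let each machine at $B,C_1,\dots,C_s$ cost 1, and let $F_A(m_A)=f(m_A-1)$ with $f>\alpha(2s+1)$.

Suppose that there is a cover of at most $k$ sets. Give one machine to $A$, to $B$ and to each $C_j$ in the cover, and two machines to every other $C_j$. This allocation is feasible by Lemma 5(i), and it costs at most $2s+1$. An algorithm with guarantee $(\alpha,\beta)$ must therefore return an allocation with $m_A=1$ and $\Phi(T)<(\kappa-\eta)g\delta$. By Lemma 5(ii), its set $I$ is a cover of at most $h^2k$ sets. By (C), P = NP.

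For $\alpha<2$, use $F_A(m_A)=fm_A$ with $2f>\alpha(f+2s+1)$. The cost guarantee again forces $m_A=1$. □

The second algorithm of Frenk et al. (1994) thus gives guarantee $(3/2,\kappa)$ for every convex criterion with $\kappa>1$. Unless P = NP, no constant factor of extra spending allows a polynomial algorithm to reduce the second component for general convex costs.

## 6. The server reallocation problem

Let the workstations be partitioned into groups $G_1,\dots,G_r$. Group $G_a$ has $M_a$ machines, which are interchangeable within the group and suffice for stability. The problem is

$$(\mathrm{SR}_\Phi)\qquad\text{minimize }\Phi(T(m))\quad\text{subject to }\sum_{j\in G_a}m_j=M_a\quad(a=1,\dots,r).$$

**Algorithm 2**

1. Give every workstation its smallest stable number of machines.
2. In each group, assign the remaining machines one at a time. Put each where it reduces $v_jL_j$ most, with $v_j$ as in (3.1).

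This is the second algorithm of Boxma et al., applied group by group. Its running time is polynomial in the input length and the number of machines.

**Theorem 3.** *Let $\Phi$ be a criterion.*

(a) *Algorithm 2 solves $(\mathrm{SR}_\Phi)$ within a factor $\bar\kappa$.*

(b) *Unless P = NP, no polynomial algorithm achieves a constant factor $\beta<\kappa$. This holds even with at most $2J$ machines and two groups, one of which is a single workstation with one machine.*

**Proof.** (a) By Theorem 3 of Boxma et al., the algorithm minimizes $\sum_{j\in G_a}v_jL_j(m_j)$ in each group. It therefore minimizes $ET$. Apply Corollary 1.

(b) Choose $\eta>0$ with $\beta(1+\eta)<\kappa-\eta$, and take the network of Lemma 5. Give the group $\{A\}$ one machine and the group $\{B,C_1,\dots,C_s\}$ a total of $2s+1$ machines.

Suppose that there is a cover of at most $k$ sets. Put one machine at each $C_j$ in the cover, two at every other $C_j$, and the rest at $B$. By Lemma 5(i), the optimum is at most $(1+\eta)g\delta$. An allocation within a factor $\beta$ of the optimum then yields a cover of at most $h^2k$ sets, by Lemma 5(ii). Apply (C). □

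For convex criteria, the worst-case ratio of marginal analysis is thus the best that a polynomial algorithm can have, unless P = NP. The proof uses the fact that no machine can be moved to $A$. Without that restriction we obtain a weaker conclusion.

**Theorem 4.** *For the tail mean $\Phi_p$ with fixed $0<p<1$, finding an optimal solution of $(\mathrm{SR}_\Phi)$ is strongly NP-hard even with a single group.*

**Proof.** Let $W_k$ be a sum of $k$ independent exponentials of mean 1. We first compare $W_{k+1}$ with $1+W_k$.

The difference $E(Z-u)^+-(1-u)^+$ is nonnegative for all real $u$, and equals $e^{-u}$ for $u\ge1$. Put $t=Q_p(W_{k+1})$ and $u=t-W_k$. Then (3.2) gives

$$\Phi_p(W_{k+1})-\Phi_p(1+W_k)\ge\frac{e^{-2}}p\,P(t-2\le W_k\le t-1).$$

By the central limit theorem, $t=k+O(\sqrt k)$. Stirling's formula, applied to the density of $W_k$, then gives constants $a>0$ and $k_0$, depending only on $p$, such that

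$$\Phi_p(W_{k+1})-\Phi_p(1+W_k)\ge a/\sqrt k\qquad(k\ge k_0). \tag{6.1}$$

Consider a set covering instance with $k_0\le k\le s$; smaller $k$ can be handled by enumeration. Form the network of Section 4 with $g=1$ and $x=h(n+s)^2$, and provide $J+s-k$ machines. By (3.2), $|\Phi_p(X)-\Phi_p(Y)|\le E|X-Y|/p$. For a sufficiently large constant $h$, Proposition 1 therefore gives, for every allocation,

$$\Big|\Phi_p(T/\delta)-\Phi_p\Big(\Theta+\sum_{j\in I}Z_j\Big)\Big|\le\frac a{3\sqrt k}. \tag{6.2}$$

There are $s-k$ spare machines. Hence $|I|\ge k$, and $|I|=k$ forces $m_A=1$. If $I$ is a cover of exactly $k$ sets, then $\Theta+\sum_{j\in I}Z_j$ is distributed as $1+W_k$. In every other case it is stochastically at least $W_{k+1}$.

A cover of at most $k$ sets can be extended to one of exactly $k$ sets, which is $I(m)$ for some allocation $m$. By (6.1) and (6.2), every optimal allocation then exhibits such a cover. Set covering is NP-hard, so the result follows. □

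## 7. Conclusions and suggestions for further research

In the exponential model, the mean lead time of a product determines its tail mean only up to a factor $1+\ln(1/p)$. One extra machine can move the tail mean across almost this whole range. With restricted interchangeability, marginal analysis comes within this factor of the optimum, and doing better is NP-hard. The same threshold holds for the target in the minimum cost problem. For any other convex criterion the threshold is $\Phi(Z)$.

These are worst-case results. The construction uses very long re-entrant routes and workstations close to saturation, and it does not show how large the effect is in a typical plant.

Three questions remain open. First, for a single group we have proved only that exact optimization is hard, and an approximation scheme is not excluded. Second, for percentiles our bounds do not meet: at $p=0.05$ they are approximately 3.00 and 4.74. Third, the thresholds may be smaller when no product visits a workstation twice.
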